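\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\lb}{\bar\lambda}
\newcommand{\Bc}{B_{\mathrm{cen}}}
\newcommand{\Bd}{B_{\mathrm{dec}}}
\newcommand{\Bp}{B_{\mathrm{post}}}
\newcommand{\maxCS}{\textsc{MaxCred-Stochastic}\xspace}
\newcommand{\minCS}{\textsc{MinCost-Stochastic}\xspace}
\newcommand{\maxCT}{\textsc{MaxCred-Table}\xspace}

\begin{document}

\title{The Credibility--Overdraft Tradeoff and the Price of Decentralization in Social Swarming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social swarming, a director collects reports on a sequence of events and tries to maximize their credibility under an average cost budget. Lyapunov optimization does this in a decentralized way, losing $\eps$ credibility per event while overdrawing the budget by $O(1/\eps)$. In this paper, we ask how much overdraft is really needed, and how much of it is due to decentralization. We answer both questions for stochastic optimization with one time-average constraint and i.i.d.\ events, with no smoothness, convexity or non-degeneracy assumptions. We first show that the minimum overdraft equals an explicit one-dimensional integral, up to an \emph{additive} error of $O(\log\log(1/\eps))$ times the largest net cost of one event. The hidden constant is absolute, and for each fixed distribution the error stays bounded as $\eps\to0$. The lower bound holds for every centralized policy, while the upper bound needs only one broadcast price per event and no knowledge of the distribution. We then show that the error term is necessary: with two reporters and inverse-square credibility, every decentralized policy needs this much more overdraft than a centralized one.
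\end{abstract}

\section{Introduction}

A swarm of smartphone users can corroborate an event by sending text, audio or video reports to a \emph{director}. Richer formats and closer reporters are more credible, but every report consumes network resources. Liu, Terlecky, Bar-Noy, Govindan and Neely~\cite{Liu} formalized the resulting choice as the \emph{corroboration pull} problem.

Their work exposes a sharp contrast. For a single event, the director has to know every reporter's position and solve an NP-hard knapsack problem. For a sequence of events with a budget that holds on average, she need only broadcast one number, which acts as a price on network cost. Each reporter then picks its own format, and the average credibility comes within any desired $\eps$ of optimal.

This simplicity is paid for by an \emph{overdraft}: spending may run ahead of the budget, by an amount recorded in a virtual queue. The overdraft is the burst that the network must absorb, and it bounds the time the swarm needs to meet its budget. The guarantee in~\cite{Liu} is an overdraft of $O(1/\eps)$.

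So the comparison between the two ways of running a swarm is incomplete. What is the least overdraft with which loss $\eps$ can be achieved? And could a director who sees everything, and who is free to solve hard problems, manage with much less? The first question is a form of the utility--backlog tradeoff of stochastic network optimization. The literature gives its order of growth for particular classes of systems~\cite{BG,Neely07,SK}, and its exact value for a Brownian model~\cite{AHS}.

We make three contributions.
{\bf 1)} We give a formula for the minimum overdraft that holds for every event distribution and every $\eps$, with a doubly logarithmic additive error. The same formula applies to centralized policies and to broadcast prices. The logarithmic, square-root and linear laws follow from it with their exact constants (Section~\ref{sec:main}).
{\bf 2)} We prove a matching separation between centralized policies and \emph{all} decentralized ones, inside the credibility model of~\cite{Liu}. This determines the worst-case price of decentralization up to a constant factor (Section~\ref{sec:dec}).
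{\bf 3)} We show that the director can attain the formula without knowing the distribution and without receiving any location updates (Section~\ref{sec:ext}).

\section{Terminology, Model, and Tradeoff Formulation}
\label{sec:model}

We begin with the problem \maxCS of~\cite{Liu}, without a per-event credibility minimum. There are $N$ reporters and $R$ formats. A report in format $j$ costs $e_j>0$, and if it is sent from distance $d$ its credibility is
\begin{equation}
\gamma_j/\max(d,h_0)^{\delta_j}. \label{eq:cred}
\end{equation}
Each reporter sends at most one report per event. Let $c[k]$ be the total credibility obtained on frame $k$, the period belonging to the $k$th event. Let the \emph{net cost} $y[k]$ be the total cost on that frame minus the budget $e_{av}\ge0$. The virtual queue is
\[
Z[1]=0,\qquad Z[k+1]=\max(Z[k]+y[k],0).
\]
A policy has \emph{overdraft at most $B$} if almost surely $Z[k]\le B$ for all $k$. Equivalently, any $n$ consecutive events cost at most $ne_{av}+B$.

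Our analysis applies to a more general model. The events $\omega[k]$ are i.i.d. Each event $\omega$ determines, measurably, a nonempty compact set $\mathcal A_\omega$ of \emph{actions} $(c,y)$. The values $c$ are uniformly bounded, and $|y|\le\Delta$. For a \emph{price} $\lambda\ge0$, let
\[
\phi(\lambda)=\max_{(c,y)\in\mathcal A_\omega}(c-\lambda y).
\]
The \emph{response} $(C_\lambda,Y_\lambda)$ is the maximizer with the least $y$. Since $-Y_\lambda$ is the right derivative of the convex function $\phi$, the response is right-continuous and $Y_\lambda$ is non-increasing in $\lambda$.

We make one further assumption: there is a price $\lb>0$ with $Y_{\lb}\le0$ almost surely. In the swarm, $\lb=\max_j\gamma_j/(h_0^{\delta_j}e_j)$ silences all reporters. We call such a model an \emph{instance}, and consider prices in $[0,\lb]$. Define
\[
G(\lambda)=\E\phi(\lambda),\quad u(\lambda)=-\E Y_\lambda,\quad c^*=\min_{[0,\lb]}G.
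\]
The function $G$ is convex, and $u(\lambda)$ is a subgradient at $\lambda$. As $c\le\phi(\lambda)+\lambda y$ for every action, no policy that meets the average budget earns more than $c^*$ per event. The \emph{loss} of a policy is
\[
c^*-\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E c[k].
\]

We distinguish three kinds of policies. All may use the entire history of earlier frames and a shared random seed. A \emph{centralized} policy sees $\omega[k]$ and picks any action. In a \emph{decentralized} policy for the swarm, each reporter chooses its format knowing only its own distance to the current event. A \emph{posted-price} policy picks $\lambda$ before seeing $\omega[k]$, and the action is the response to $\lambda$. In the swarm this is decentralized, because each reporter can maximize its own credibility minus $\lambda$ times its cost. The algorithm of~\cite{Liu} posts the price $Z[k]/V$ for a parameter $V$.

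Let $\Bc(\eps)$, $\Bd(\eps)$ and $\Bp(\eps)$ be the infimum overdraft among policies of each kind with loss at most $\eps$. Then $\Bc\le\Bp$, and in the swarm $\Bd$ lies between them.

\section{The Overdraft Problem}
\label{sec:main}

In this section, we state the tradeoff formula, reduce its proof to the construction of two convex functions, and construct them. We then evaluate the formula in the classical regimes. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{|c||l|}
\hline
$\Delta$ & bound on the net cost of one event\\ \hline
$C_\lambda,\,Y_\lambda$ & credibility and net cost at price $\lambda$\\ \hline
$G,\,c^*$ & dual function and its minimum\\ \hline
$W$ & $G-c^*+\eps$\\ \hline
$u,\,\theta,\,s$ & mean saving, exponent and spread of $Y_\lambda$\\ \hline
$\Lambda(\eps),\,\Lambda_I$ & integral of $s/W$ over $[0,\lb]$ and over $I$\\ \hline
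$\Phi$ & a convex function of the queue length\\ \hline
\end{tabular}
\end{table}

\subsection{The Tradeoff Formula}

Call a price \emph{live} if $Y_\lambda$ takes both signs with positive probability. If $\lambda$ is live and $u(\lambda)\ne0$, its \emph{exponent} $\theta(\lambda)$ is the nonzero root of $\E e^{\theta Y_\lambda}=1$, and its \emph{spread} is
\[
s(\lambda)=u(\lambda)/\theta(\lambda).
\]
If $\lambda$ is live and $u(\lambda)=0$, put $\theta(\lambda)=0$ and $s(\lambda)=\E Y_\lambda^2/2$. At all other prices put $s(\lambda)=0$. Finally, define
\begin{equation}
\Lambda(\eps)=\int_0^{\lb}\frac{s(\lambda)\,d\lambda}{G(\lambda)-c^*+\eps}
\label{eq:Lambda}
\end{equation}
and $L(\eps)=\ln\ln(16+\lb\Delta/\eps)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $A_0$ such that, for every instance and every $\eps>0$,
\begin{align*}
\Lambda(\eps)-A_0\Delta L(\eps)&\le\Bc(\eps)\\
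&\le\Bp(\eps)\le\Lambda(\eps)+A_0\Delta L(\eps).
\end{align*}
For each fixed instance, $L(\eps)$ can be replaced by a constant that does not depend on $\eps$.
\end{theorem}

The intuition is as follows. Let $\Phi(z)$ measure the future credibility given up by having queue length $z$, so that $\Phi'(z)$ is the right price to post. We shall see that a frame at price $\lambda$ behaves like a diffusion with generator $s\Phi''-u\Phi'$, even when $Y_\lambda$ is far from Gaussian. This suggests the optimality equation
\begin{equation}
s(\Phi')\,\Phi''=W(\Phi'),\qquad W=G-c^*+\eps. \label{eq:ode}
\end{equation}
Under (\ref{eq:ode}), the price climbs from $0$ to $\lb$ over a queue range of exactly $\Lambda(\eps)$. The difficulty is that the law of $Y_\lambda$ can change abruptly within one step of the queue. We show that all the resulting errors add up to $O(\Delta)$ for each doubling of $|\theta|$.

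Dividing net costs by $\Delta$ and multiplying prices by $\Delta$, we assume $\Delta=1$ in the proof.

\subsection{One Frame at a Fixed Price}

For a live price with $Y=Y_\lambda$, let
\[
\psi_t(y)=\int_0^y(y-v)e^{tv}dv,\qquad S(t)=\E\psi_t(Y),
\]
\[
P(t)=\E\int_0^Ye^{tv}dv=tS(t)-u.
\]
The function $P$ increases strictly from $-\infty$ to $\infty$, and $tP(t)=\E e^{tY}-1$. Hence $\theta$ is its unique zero, and in all cases $s=S(\theta)>0$ and $u=\theta s$. Also
\begin{equation}
S(t')\le e^{|t'-t|}S(t),\qquad S(0)=\E Y^2/2. \label{eq:S}
\end{equation}
In particular $s\le e/2$ if $|\theta|\le1$, and $s\le|u|\le1$ otherwise. So $\Lambda$ is finite and continuous.

\begin{lemma}\label{lem:gen}
Fix a live price. Suppose that $F'$ is Lipschitz and $sF''-uF'\le M$ almost everywhere (a.e.) on $[z-1,z+1]$. Then $\E F(z+Y)-F(z)\le M$. The same holds with both inequalities reversed.
\end{lemma}
\begin{proof}
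Let $f(y)=F(z+y)-(M/s)\psi_\theta(y)$. Since $\psi_\theta''-\theta\psi_\theta'=1$, we have $f''-\theta f'\le0$, so $f'(y)e^{-\theta y}$ is non-increasing. For $y$ of either sign this gives
\[
f(y)-f(0)\le f'(0)\int_0^ye^{\theta v}dv.
\]
Take expectations, using $P(\theta)=0$ and $\E\psi_\theta(Y)=s$. For the reverse statement, apply the result to $-F$.
\end{proof}

Because $Y_\lambda$ is non-increasing, the live prices form an interval. The next lemma says that the exponent controls how the other parameters change along it.

\begin{lemma}\label{lem:par}
Let $\lambda_1\le\lambda_2$ be live prices, with parameters $u_i,\theta_i,s_i$. Then $\theta_1\le\theta_2$. Moreover:
\begin{enumerate}
\item[(a)] If $0<T\le\theta_1\le\theta_2\le2T$, then $u_2\le2e^{3T}u_1$.
\item[(b)] If $|\theta_1|,|\theta_2|\le1/10$, then both $u_2-u_1$ and $|s_2-s_1|$ are at most $3s_1(\theta_2-\theta_1)$.
\end{enumerate}
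\end{lemma}
\begin{proof}
Write $Y_i,S_i,P_i$ for the objects at price $\lambda_i$. As $P_2(\theta_2)=0$ and $Y_2\le Y_1$,
\begin{align}
\theta_2S_1(\theta_2)-u_1=P_1(\theta_2)&=\E\int_{Y_2}^{Y_1}e^{\theta_2v}dv\nonumber\\
&\ge e^{-|\theta_2|}(u_2-u_1). \label{eq:key}
\end{align}
Thus $P_1(\theta_2)\ge0$, which gives $\theta_1\le\theta_2$.

In case (a), (\ref{eq:key}) and (\ref{eq:S}) give
\[
u_2\le e^{\theta_2}\theta_2S_1(\theta_2)\le e^{2T}\cdot2\theta_1\cdot e^Ts_1=2e^{3T}u_1.
\]

In case (b), let $\eta=\theta_2-\theta_1\le1/5$. By (\ref{eq:S}), $|S_1(\theta_2)-s_1|\le1.2\eta s_1$. The left side of (\ref{eq:key}) is therefore
\[
\eta s_1+\theta_2(S_1(\theta_2)-s_1)\le1.12\eta s_1,
\]
so $u_2-u_1\le1.3\eta s_1$. Since $|\psi_{\theta_2}'|\le e^{0.1}$ on $[-1,1]$, we have $|s_2-S_1(\theta_2)|\le e^{0.1}(u_2-u_1)\le1.5\eta s_1$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Ramps, Barriers, and the Algorithm}

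Fix $\eps>0$. Given a convex function $\Phi$, we say that the price $\mu$ \emph{serves} the point $z$ if
\begin{equation}
\E[C_\mu-\Phi(z+Y_\mu)]+\Phi(z)\ge c^*-\eps. \label{eq:serve}
\end{equation}
We say that $z$ is \emph{blocked} if
\begin{equation}
\E\max_{(c,y)\in\mathcal A_\omega}[c-\Phi(z+y)]+\Phi(z)\le c^*-\eps. \label{eq:block}
\end{equation}
Each property follows from a differential inequality close to (\ref{eq:ode}).

\begin{lemma}\label{lem:crit}
Let $\mu$ be live and let $\Phi'$ be Lipschitz on $J=[z-1,z+1]$.
\begin{enumerate}
\item[(a)] The price $\mu$ serves $z$ if, a.e.\ on $J$,
\[
s(\mu)\Phi''\le W(\mu)+u(\mu)(\Phi'-\mu).
\]
\item[(b)] The point $z$ is blocked if, for some price $\nu$, we have $\nu\le\Phi'\le\mu$ on $J$ and, a.e.\ on $J$,
\[
s(\mu)\Phi''\ge W(\nu)+u(\mu)(\Phi'-\nu).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=\E\Phi(z+Y_\mu)-\Phi(z)$.

(a) Lemma~\ref{lem:gen} gives $D\le W(\mu)-\mu u(\mu)$. Since $\E C_\mu=G(\mu)-\mu u(\mu)$, we get $\E C_\mu-D\ge c^*-\eps$.

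(b) We claim that every action satisfies
\[
c-\Phi(z+y)\le\phi(\nu)+\nu Y_\mu-\Phi(z+Y_\mu).
\]
If $y\ge Y_\mu$, this follows from $c\le\phi(\nu)+\nu y$ and $\Phi'\ge\nu$. If $y<Y_\mu$, then $c\le C_\mu+\mu(y-Y_\mu)$ and $\Phi'\le\mu$ give $c-\Phi(z+y)\le C_\mu-\Phi(z+Y_\mu)$, and the first case applies to $(C_\mu,Y_\mu)$. So the left side of (\ref{eq:block}) is at most $G(\nu)-\nu u(\mu)-D$. Lemma~\ref{lem:gen} gives $D\ge W(\nu)-\nu u(\mu)$, and (\ref{eq:block}) follows.
\end{proof}

Let $I=[\alpha,\beta]$ be an interval of prices.
\begin{itemize}
\item A \emph{ramp} of width $w\ge0$ for $I$ is a convex function on $\mathbb R$, with slope $\alpha$ on $(-\infty,0)$ and slope $\beta$ on $(w,\infty)$, such that each interval $[z_0,z_0+1]$ is served throughout by a single price in $I$.
\item A \emph{barrier} of width $w>0$ for $I$ is a convex function on $[-1,w+1]$, with slopes in $I$, for which every $z\in[0,w]$ is blocked.
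\end{itemize}
Conditions (\ref{eq:serve}) and (\ref{eq:block}) are unaffected by translating $\Phi$ or adding a constant, and we do both freely. A ramp for the full price range defines the algorithm \maxCT.

\begin{algorithm}
\caption{Algorithm \maxCT}
\small
\textbf{INPUT}: A ramp of width $w$ for $[0,\lb]$.

For $n=0,\ldots,\lceil w\rceil$, let $\mu_n$ be a price that serves $[n,n+1]$. For larger $n$, let $\mu_n=\lb$. On each frame $k$:
\begin{enumerate}
\item The director broadcasts $\mu_{\lfloor Z[k]\rfloor}$.
\item The reporters send their response to this price.
\item The director observes the total cost and updates $Z$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:use}
The algorithm \maxCT has overdraft at most $w+3$ and loss at most $\eps$. Conversely, if $[0,\lb]$ has a barrier of width $w'$, then every centralized policy with overdraft at most $w'$ has loss at least $\eps$.
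\end{lemma}
\begin{proof}
The queue cannot grow once $Z\ge\lceil w\rceil+1$, so it never exceeds $\lceil w\rceil+2$. The price $\lb$ serves each $z\ge w+1$, since the left side of (\ref{eq:serve}) is then $G(\lb)$. The ramp is constant on the negative axis, so $\Phi(Z[k+1])=\Phi(Z[k]+y[k])$. As $\omega[k]$ is independent of $Z[k]$, (\ref{eq:serve}) gives
\[
\E c[k]\ge c^*-\eps+\E\Phi(Z[k+1])-\E\Phi(Z[k]).
\]
Summing over $k$ bounds the loss.

A barrier is non-decreasing, so $\Phi(Z[k+1])\ge\Phi(Z[k]+y[k])$. Hence (\ref{eq:block}) gives the reverse inequality for any centralized policy whose queue stays in $[0,w']$. Sum again, using that $\Phi$ is bounded.
\end{proof}

Ramps and barriers can be built one price interval at a time.

\begin{lemma}\label{lem:glue}
If $[\alpha,\beta]$ and $[\beta,\gamma]$ have ramps of widths $w_1,w_2$, then $[\alpha,\gamma]$ has a ramp of width $w_1+w_2+3$. If $I_1,I_2$ have barriers of widths $w_1,w_2$ and $\max I_1\le\min I_2$, then any price interval containing both has a barrier of width $w_1+w_2$.
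\end{lemma}
\begin{proof}
Join the two ramps by a segment of slope $\beta$ and length $3$. Whether a price serves $[z_0,z_0+1]$ depends only on $\Phi$ on $[z_0-1,z_0+2]$. On any such window, the joined function agrees with one of the two ramps.

For barriers $\Phi_1,\Phi_2$, translate $\Phi_2$ by $w_1$ and make the two agree at $w_1$. Let $\Phi$ be $\Phi_1$ to the left of $w_1$ and $\Phi_2$ to the right. The slopes are ordered, so $\Phi$ is convex and $\Phi\ge\Phi_i$ on the domain of $\Phi_i$. Equality holds on the blocked interval of $\Phi_i$, so (\ref{eq:block}) is preserved there.
\end{proof}

\subsection{Exploiting the Monotonicity of the Exponent}

Write $\Lambda_I=\int_I s/W$. The constructions below use neither the sign of the prices nor the tie-breaking rule. The substitution $(y,\lambda,z)\mapsto(-y,-\lambda,-z)$ preserves $s$ and $W$ and negates $u$ and $\theta$. Each statement about positive exponents therefore has a mirror image for negative ones.

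\subsubsection{Extreme Prices}

\begin{lemma}\label{lem:easy}
Let $I=[\alpha,\beta]$.
\begin{enumerate}
\item[(a)] If $\beta-\alpha\le\eps$, or $Y_\alpha\le0$ almost surely, or $Y_\beta\ge0$ almost surely, then $I$ has a ramp of width $0$.
\item[(b)] If all prices in $I$ are live and $\theta(\alpha)\ge\ln(1+\lb/W(\alpha))$, then $I$ has a ramp of width at most $1$, and $\Lambda_I\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $\Phi(z)=\max(\alpha z,\beta z)$. Use $\mu=\alpha$ in the first two cases and $\mu=\beta$ in the third. Then $\Phi(z+Y_\mu)-\Phi(z)\le\mu Y_\mu+\eps$, which implies (\ref{eq:serve}).

(b) Let $a=W(\alpha)/u(\alpha)\ge W(\alpha)$, and take
\[
\Phi'(z)=\min\{\beta,\ \alpha+a(e^{\theta(\alpha)\max(z,0)}-1)\}.
\]
This reaches $\beta$ by $z=1$, and Lemma~\ref{lem:crit}(a) applies everywhere with $\mu=\alpha$. Since $s\le u/\theta(\alpha)$ on $I$ and $W(\beta)\le W(\alpha)+\lb$, we have $\Lambda_I\le\ln(W(\beta)/W(\alpha))/\theta(\alpha)\le1$.
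\end{proof}

For the remaining cases, let $I=[\alpha,\beta]$ consist of live prices, with $\alpha<\beta$, and put $X=\Lambda_I$. On $I$, the exponent is bounded and $\E Y_\lambda^2\ge\E\max(Y_\beta,0)^2>0$. By (\ref{eq:S}), $s$ is bounded away from zero there. So $\lambda\mapsto\int_\alpha^\lambda s/W$ has a bi-Lipschitz inverse $m:[0,X]\to I$. Extend $m$ by $\alpha$ on the left and $\beta$ on the right, and define
\[
\vartheta(x)=\theta(m(x)),\qquad H(x)=\int_0^x\vartheta .
\]
The function $\vartheta$ is non-decreasing. Since $W'=u=\theta s$ a.e., on $[0,X]$ we have
\begin{equation}
m'=\frac{W(m)}{s(m)}\ \text{ a.e.},\qquad W(m(x))=W(\alpha)e^{H(x)}. \label{eq:m}
\end{equation}
Below, a claim that a barrier of non-positive width exists is understood to be empty.

\subsubsection{Small Exponents}

Here we stretch or compress the solution $m$ of (\ref{eq:ode}) in proportion to the local change of $\vartheta$.

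\begin{lemma}\label{lem:small}
There is an absolute constant $\theta_0>0$ such that, if $|\theta|\le\theta_0$ on $I$, then $I$ has a ramp of width at most $X+6$ and a barrier of width at least $X-5$.
\end{lemma}
\begin{proof}
Suppose first that $|\theta|\le1/10$ on $I$, and let $\eta(x)=\vartheta(x+3)-\vartheta(x-3)$. Take $x\in[0,X]$, $\lambda=m(x)$, and any $\mu,\nu\in m([x-3,x+3])$. We claim that, for an absolute constant $A_1$,
\begin{equation}
\left|\frac{W(\nu)+u(\mu)(\lambda-\nu)}{s(\mu)}-\frac{W(\lambda)}{s(\lambda)}\right|
\le A_1\eta(x)\frac{W(\lambda)}{s(\lambda)}. \label{eq:local}
\end{equation}
Consider the prices in $m([x-3,x+3])$. By Lemma~\ref{lem:par}(b), the ratio $s/s(\lambda)$ lies in $[2/5,5/2]$ and is $1+O(\eta(x))$, while $u$ varies by $O(\eta(x)s(\lambda))$. By (\ref{eq:m}), $W$ is within a factor $e^{0.3}$ of $W(\lambda)$, and hence $|\lambda-\nu|=O(W(\lambda)/s(\lambda))$. The first numerator in (\ref{eq:local}) thus differs from $W(\lambda)$ by
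\[
\int_\nu^\lambda(u(\mu)-u(t))\,dt=O(\eta(x)W(\lambda)).
\]
All implied constants are absolute, so (\ref{eq:local}) follows.

Now set $\theta_0=\min(1/10,1/(4A_1))$, and suppose $|\theta|\le\theta_0$. Then $A_1\eta\le1/2$ and
\[
A_1\int_{\mathbb R}\eta=6A_1(\theta(\beta)-\theta(\alpha))\le3.
\]
For $x\in[0,X]$, define
\[
z_\pm(x)=\int_0^x\frac{dt}{1\pm A_1\eta(t)},\qquad \Phi_\pm'(z_\pm(x))=m(x),
\]
and extend $\Phi_\pm$ linearly. Then $z_-(X)\le X+6$ and $z_+(X)\ge X-3$. For almost every $x$, with $\lambda=m(x)$,
\[
\Phi_\pm''(z_\pm(x))=(1\pm A_1\eta(x))\,W(\lambda)/s(\lambda).
\]

The inverse of $z_-$, extended by $0$ and $X$, is $1$-Lipschitz. Given $z_0$, we may therefore use (\ref{eq:local}) throughout $[z_0-1,z_0+2]$ with $\mu=\nu=\Phi_-'(z_0)$. This verifies Lemma~\ref{lem:crit}(a), including where $\Phi_-''=0$. So $\Phi_-$ is a ramp.

The inverse of $z_+$ is $(3/2)$-Lipschitz. Given $z\in[1,z_+(X)-1]$, we may use (\ref{eq:local}) throughout $[z-1,z+1]$ with $\nu=\Phi_+'(z-1)$ and $\mu=\Phi_+'(z+1)$. By Lemma~\ref{lem:crit}(b), $z$ is blocked.
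\end{proof}

\subsubsection{Exponents Within a Factor of Two}

When the exponent is large, $W$ can grow by a large factor in one step, and (\ref{eq:local}) is unavailable. Instead, we give the ramp a constant head start over $m$ and the barrier a constant delay. Exponential growth then absorbs all later errors.

\begin{lemma}\label{lem:large}
Let $r=7+1/\theta_0$. If $\theta_0\le T\le\theta\le2T$ on $I$, then $I$ has a ramp of width at most $X+9$ and a barrier of width at least $X-r-2$.
\end{lemma}
\begin{proof}
Let $a=W(\alpha)/u(\alpha)$ and $b(\lambda)=\lambda-W(\lambda)/u(\lambda)$. The function $b$ is non-decreasing on $I$, because for $\lambda_1<\lambda_2$ convexity gives
\[
\frac{W(\lambda_2)}{u(\lambda_2)}\le\frac{W(\lambda_1)}{u(\lambda_2)}+\lambda_2-\lambda_1\le\frac{W(\lambda_1)}{u(\lambda_1)}+\lambda_2-\lambda_1.
\]

\emph{The ramp.} Let $p$ solve the linear equation
\[
p'(z)=\vartheta(z)\,[p(z)-b(m(z+3))],\qquad p(-12)=\alpha,
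\]
and let $D(z)=p(z)-m(z+3)$. The coefficients are constant on $[-12,-3]$, so
\[
D(-3)=a(e^{9\theta(\alpha)}-1)\ge3Te^{6T}a.
\]
Put $q(x)=m(x)-b(m(x))$. By (\ref{eq:m}), on $[0,X]$ we have $m'=\vartheta q$ and $0<q\le ae^{H}$. Hence, a.e.\ on $[-3,X-3]$,
\begin{align*}
(De^{-H})'(z)&=-[\vartheta(z+3)-\vartheta(z)]\,q(z+3)e^{-H(z)}\\
&\ge-ae^{6T}[\vartheta(z+3)-\vartheta(z)].
\end{align*}
The bracket is non-negative and has integral at most $3T$ over $\mathbb R$. Also $e^{-H(-3)}\ge1$. So $D\ge0$ on $[-3,X-3]$. Consequently $p$ increases on $[-12,X-3]$ and reaches $\beta$ there.

Let $\Phi'$ equal $\alpha$ up to $-12$, then $p$ until it reaches $\beta$, and $\beta$ afterwards. Almost everywhere on $\mathbb R$,
\[
0\le\Phi''(z)\le\vartheta(z)\,[\Phi'(z)-b(m(z+3))].
\]
Given $z_0$, take $\mu=m(z_0+2)$. For $z\in[z_0-1,z_0+2]$ we have $\vartheta(z)\le\theta(\mu)$ and $b(m(z+3))\ge b(\mu)$. So $\Phi''\le\theta(\mu)[\Phi'-b(\mu)]$ there. Multiplying by $s(\mu)$ gives the condition of Lemma~\ref{lem:crit}(a).

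\emph{The barrier.} Assume $X>r+2$, and on $[r,X]$ let
\[
\Phi'(z)=\alpha+a(e^{H(z)-H(r)}-1).
\]
Fix $z\in[r+1,X-1]$ and take $\mu=m(z-1)$. Let $\rho=2e^{3T}$, so that $\rho\le e^{(r-4)T}$. By Lemma~\ref{lem:par}(a), $W(\mu)-W(\alpha)\le\rho u(\alpha)(\mu-\alpha)$. Together with (\ref{eq:m}), this gives
\begin{align*}
\Phi'(z+1)-\alpha&\le a(e^{H(z-1)+4T-rT}-1)\\
&\le a(e^{H(z-1)}-1)/\rho\ \le\ \mu-\alpha.
\end{align*}
Thus $\alpha\le\Phi'\le\mu$ on $[z-1,z+1]$, and in particular all slopes lie in $I$. On this window $\vartheta\ge\theta(\mu)$ and $\Phi''=\vartheta\cdot(\Phi'-\alpha+a)$. Therefore
\begin{align*}
s(\mu)\Phi''&\ge u(\mu)(\Phi'-\alpha+a)\\
&\ge W(\alpha)+u(\mu)(\Phi'-\alpha).
\end{align*}
Lemma~\ref{lem:crit}(b), with $\nu=\alpha$, shows that $z$ is blocked.
\end{proof}

\subsection{Assembling the Pieces}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an integer $n\ge1$ such that every live price satisfies
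\begin{equation}
|\theta(\lambda)|>2^n\theta_0\ \Longrightarrow\ |\theta(\lambda)|\ge\ln(1+\lb/W(\lambda)). \label{eq:n}
\end{equation}
Since $W\ge\eps$, we can take $n=O(L(\eps))$.

By the monotonicity of $Y_\lambda$ and $\theta$, the range $[0,\lb]$ splits into at most $2n+5$ intervals:
\begin{itemize}
\item two on which $Y_\lambda\ge0$, respectively $Y_\lambda\le0$, almost surely;
\item two on which $\pm\theta>2^n\theta_0$;
\item one on which $|\theta|\le\theta_0$;
\item $2n$ on which $2^{i-1}\theta_0<\pm\theta\le2^i\theta_0$, for $1\le i\le n$.
\end{itemize}
Replace each nonempty interval by a closed subinterval, possibly a point. Choose these so large that each remaining gap has length at most $\eps$, and the gaps together contribute at most $1$ to $\Lambda(\eps)$.

By Lemma~\ref{lem:easy}, single points, the closures of the gaps, and intervals of the first two types have ramps of width at most $1$. Together they contribute at most $3$ to $\Lambda(\eps)$. By Lemmas~\ref{lem:small} and~\ref{lem:large}, every other interval $I$ has a ramp of width at most $\Lambda_I+O(1)$ and a barrier of width at least $\Lambda_I-O(1)$. Lemma~\ref{lem:glue} now gives, for $[0,\lb]$, a ramp of width at most $\Lambda(\eps)+O(n)$ and a barrier of width at least $\Lambda(\eps)-O(n)$. The implied constants are absolute.

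By Lemma~\ref{lem:use}, $\Bp(\eps)\le\Lambda(\eps)+O(n)$. The same $n$ satisfies (\ref{eq:n}) for each $\eps'>\eps$, and the barrier for $\eps'$ gives $\Bc(\eps)\ge\Lambda(\eps')-O(n)$. Let $\eps'\downarrow\eps$.

It remains to choose $n$ independently of $\eps$ for a fixed instance. We treat positive exponents, the negative ones being symmetric. If $\theta$ is bounded above, take $2^n\theta_0$ above the bound. Otherwise there are live prices $\lambda_1<\lambda_2$ with $\theta(\lambda_1)>0$. For $\lambda\ge\lambda_2$ and every $\eps$, we have $W(\lambda)\ge g_0$, where $g_0=u(\lambda_1)(\lambda_2-\lambda_1)>0$. It then suffices that $2^n\theta_0\ge\max\{\theta(\lambda_2),\ln(1+\lb/g_0)\}$.
\end{proof}

\subsection{Evaluating the Formula}

Let $B(\eps)$ denote either $\Bc(\eps)$ or $\Bp(\eps)$, and let $\ell(B)$ be the infimum loss with overdraft at most $B$ in the same class.

\begin{corollary}\label{cor:laws}
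Fix an instance, and let $\eps\to0$ and $B\to\infty$.
\begin{enumerate}
\item[(a)] Suppose there are finitely many events and actions, and $G$ has a unique minimizer $\lambda^*\in(0,\lb)$. Suppose the prices just below and just above it are live, with exponents $-\theta_-$ and $\theta_+$. With $\tau=1/\theta_-+1/\theta_+$,
\[
B(\eps)=\tau\ln(1/\eps)+O(1),\qquad \ell(B)=\Theta(e^{-B/\tau}).
\]
\item[(b)] Suppose $G$ is $C^3$ near a minimizer $\lambda^*\in(0,\lb)$, with $\kappa=G''(\lambda^*)>0$ and $\sigma^2=\E Y_{\lambda^*}^2>0$. Then
\[
B(\eps)=\frac{\pi\sigma^2}{\sqrt{2\kappa\eps}}+O\Big(\log\frac1\eps\Big),\quad \ell(B)\sim\frac{\pi^2\sigma^4}{2\kappa B^2}.
\]
\item[(c)] Suppose the minimizers of $G$ form an interval of length $d>0$, in whose interior $\E Y_\lambda^2=\sigma^2>0$. Then $B(\eps)\sim\sigma^2d/(2\eps)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, $B(\eps)=\Lambda(\eps)+O(1)$. Prices bounded away from the minimizers contribute $O(1)$ to (\ref{eq:Lambda}). Write $t=\lambda-\lambda^*$.

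In (a), $u$ and $s$ are constant on each side of $\lambda^*$ near it, and the integrand is $s/(|ut|+\eps)$.

In (b), $\E|Y_\lambda-Y_{\lambda^*}|=|u(\lambda)|=O(|t|)$. So nearby prices are live, and the zero $\theta$ of $P$ tends to $0$ with $t$. Lemma~\ref{lem:par}(b) and $u=\theta s$ then give $s=\sigma^2/2+O(|t|)$. The integrand is
\[
\frac{\sigma^2}{\kappa t^2+2\eps}+O\Big(\frac{|t|}{t^2+\eps}\Big).
\]
In both cases, integrating gives $B(\eps)$ and inverting gives $\ell(B)$.

In (c), apply dominated convergence to $\eps\Lambda(\eps)$.
\end{proof}

\section{The Decentralization Problem: A Matching Lower Bound}
\label{sec:dec}

Theorem~\ref{thm:main} shows that $\Bd-\Bc=O(\Delta L)$ for every swarm. We now show that this cannot be improved, even if reporters use arbitrary asymmetric rules, share randomness, and know the whole past.

Consider two reporters and one format, with $e_1=e_{av}=1$. In (\ref{eq:cred}), take $\gamma_1=1$, $\delta_1=2$ and $h_0=h<1/2$. Let the two distances to each event be independent and uniform on $[0,1]$. Here $\Delta=1$ and $\lb=h^{-2}$.

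\begin{theorem}\label{thm:dec}
For this swarm and $\eps=2\ln(1/h)$, we have $\Bc(\eps)=0$, while
\[
\Bd(\eps)\ge\Big(\frac1{\ln3}-o(1)\Big)L(\eps)\qquad\text{as }h\to0.
\]
\end{theorem}
\begin{proof}
Let $c_1,c_2$ be the two credibilities. Then $G(\lambda)=\lambda+2\E(c_1-\lambda)^+$ is minimized at the median $\lambda=4$, and $c^*=4/h-4$. A director who always asks the closer reporter has no overdraft, and earns
\[
\int_0^1\frac{2(1-t)}{\max(t,h)^2}\,dt=\frac4h-3-2\ln\frac1h\ \ge\ c^*-\eps.
\]

Now take a decentralized policy with loss at most $\eps$ and overdraft at most $B$. The queue is integer valued, so we may take $B$ to be an integer. On a given frame, condition on the past and on the seed. The indicators $x_1,x_2$ of reporting are then independent, with means $p_1,p_2$. Define the conditional regret
\[
\varrho=\sum_{i=1}^2\E[(c_i-4)^+-(c_i-4)x_i],
\]
a sum of two non-negative terms. Under this conditioning, $\E c=c^*-\varrho+4\E y$. Since $\sum_{k\le K}y[k]\le B$, the average of $\E[\varrho+4]$ over the first $K$ frames is at most $Q=\eps+5$ for all large $K$.

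Let $p=\max(h,\min(p_1,p_2))$. One reporter sends with probability at most $p$. If $p\le1/2$, its regret is least when it sends exactly at distances below $p$. Hence
\[
\varrho\ge\int_p^{1/2}(t^{-2}-4)\,dt\ge\frac1p-4.
\]
The bound $\varrho\ge1/p-4$ is trivial for $p>1/2$. So the queue grows with conditional probability
\begin{equation}
p_1p_2\ge p^2-h^2\ge(\varrho+4)^{-2}-h^2. \label{eq:up}
\end{equation}

Pass to a subsequence of horizons along which the expected fraction of frames with $Z=j$ converges, for every $j$, to a limit $\nu_j$. If $\nu_j>0$, the mean of $\varrho+4$ on those frames is at most $Q/\nu_j$ in the limit. Each upward step from $j$ is followed by a frame with $Z=j+1$. Jensen's inequality and (\ref{eq:up}) therefore give
\[
\nu_{j+1}\ge\nu_j\,(\nu_j^2/Q^2-h^2).
\]
With $v_j=\nu_j/(2Q)$, this implies $v_{j+1}\ge v_j^3$ whenever $v_j\ge h$.

Some $j\le B$ has $v_j\ge v$, where $v=1/(2Q(B+1))$. If $v^{3^B}\ge h$, induction gives $v_{B+1}>0$, contradicting the overdraft bound. Thus
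\[
3^B\ln(2Q(B+1))>\ln(1/h).
\]
As $Q=O(\ln(1/h))$, we get $B\ge(1-o(1))\log_3\ln(1/h)$. Finally, $L(\eps)\sim\ln\ln(1/h)$.
\end{proof}

The loss allowed here is a vanishing fraction of $c^*$. Together, Theorems~\ref{thm:main} and~\ref{thm:dec} show that the worst-case price of decentralization is $\Theta(\Delta L)$. They also show that no formula can approximate both $\Bc$ and $\Bp$ uniformly with error $o(\Delta L)$.

\section{Extensions}
\label{sec:ext}

\subsection{Unknown Event Distributions}

The algorithm of~\cite{Liu} needs no statistics, whereas our ramp depends on the distribution. In the long run, this knowledge can be dispensed with.

\begin{theorem}\label{thm:learn}
Given $B$, $\Delta$ and $\lb$, there is a single posted-price policy that observes only the total cost and total credibility of past frames and has the following property. On every instance with these parameters, its overdraft is at most $B$, and its loss is at most $\eps$ whenever $B\ge\Lambda(\eps)+A_0\Delta L(\eps)$. As in Theorem~\ref{thm:main}, $L(\eps)$ may be replaced by a constant depending on the instance.
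\end{theorem}
\begin{proof}
Let $\Delta=1$. Enumerate the tables $(\mu_i)$ whose entries are rational multiples of $\lb$ in $[0,\lb]$, with $\mu_i=\lb$ for $i\ge\lfloor B\rfloor-1$. Switching among these tables in any manner keeps $Z\le B$.

The policy runs in stages. Stage $n$ has $n^2$ blocks of $n$ frames. Its first $n$ blocks try the first $n$ tables. Each later block uses whichever of them has the highest average credibility so far in the stage.

Suppose $B$ satisfies the stated bound. The proof of Theorem~\ref{thm:main} supplies a ramp $\Phi$ of width at most $B-3$. Fix $\xi>0$. Responses are bounded and right-continuous, and $\Phi$ is Lipschitz. So rounding the entries of \maxCT slightly upward gives an enumerated table $\mathcal T$ that satisfies (\ref{eq:serve}) with $\eps+\xi$ in place of $\eps$.

Put $c_0=c^*-\eps-2\xi$. Apply Azuma's inequality to the bounded variables $c[k]-\Phi(Z[k+1])+\Phi(Z[k])$. Conditionally on the past, a block of stage $n$ that uses $\mathcal T$ has average credibility below $c_0$ with probability $e^{-\Omega(n)}$. By the Borel--Cantelli lemma, almost surely this happens in only finitely many stages.

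In every sufficiently late stage, a table is therefore reused only when its average so far is at least $c_0$. At any time in such a stage, discard the current block and the last completed block of each table. The remaining frames of the stage, if any, average at least $c_0$. Up to stage $n$ we discard $O(n^3)$ frames out of $\Omega(n^4)$. So the average credibility has limit inferior at least $c_0$ almost surely. Apply Fatou's lemma, and let $\xi\downarrow0$.
\end{proof}

This is a long-run guarantee, and we claim no useful learning rate for it.

\subsection{Other Formulations}

The action sets in Theorems~\ref{thm:main} and~\ref{thm:learn} are arbitrary, so both theorems cover the other variants in~\cite{Liu}. A nonlinear corroboration function changes the values of $c$, and a per-event credibility minimum removes some actions. Net costs still lie in a fixed finite set. Hence $\lb$ exists exactly when almost every event has an action with $y\le0$, a condition that any policy with finite overdraft needs. In these variants, computing the response to a price may require coordination.

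For \minCS, let $c$ be minus the total cost, and let $y$ be the target $c_{av}$ minus the total credibility. The queue then records a credibility deficit, and responses are again decentralized. If every event can supply credibility $c_{av}+\xi$ for some $\xi>0$, we may take $\lb=N\max_je_j/\xi$.

\section{Related Work}

We know of no earlier result that determines a discrete-time utility--backlog tradeoff for arbitrary distributions up to a small additive error, or that bounds the extra backlog due to decentralization from both sides.

The renewals algorithm of Liu et al.~\cite{Liu} is an instance of Lyapunov optimization~\cite{GNT}. Neely~\cite{NeelyD} later treated distributed decisions with non-separable utilities, measuring performance against the best distributed policy. The one-shot problem is a multiple-choice knapsack problem, for which see the recent algorithms in~\cite{Paw,Vau}.

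For average backlog, Berry and Gallager~\cite{BG} proved a square-root lower bound for strictly convex power curves. Neely~\cite{Neely07,Neely14} approached it within a logarithmic factor and established a logarithmic law for piecewise linear curves. Huang and Neely~\cite{HN} related such regimes to the local shape of the dual function. For finite buffers, Tse~\cite{Tse} and Srivastava and Koksal~\cite{SK} obtained loss $O((\log B)^2/B^2)$ in smooth settings. Recent work on finite storage includes regret bounds for trading~\cite{AKK} and the analysis of a fixed posted price~\cite{Cohen}.

The closest antecedent of (\ref{eq:Lambda}) is due to Ata, Harrison and Shepp~\cite{AHS}. They solve the problem of controlling the drift of a Brownian motion in a finite buffer, and their optimality equation is essentially (\ref{eq:ode}) with $s$ equal to half of a constant variance. The constant in Corollary~\ref{cor:laws}(b) agrees with the Brownian pursuit problem of Lifshits and Setterqvist~\cite{LS}. What we add is the price-dependent spread $u/\theta$, which makes the formula valid outside the diffusion regime, and the uniform error bound for the discrete system itself.

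Several of our tools are classical. The root of $\E e^{\theta Y}=1$ underlies Kingman's queueing bound~\cite{Kingman}. The case $u=0$ of Lemma~\ref{lem:gen} is akin to the zero-bias identity~\cite{GR}. Lemma~\ref{lem:use} is the usual verification argument of average-reward dynamic programming. Prices that depend nonlinearly on queue lengths appear in~\cite{Neely07,KQ}. Testing policies over growing blocks, as in Theorem~\ref{thm:learn}, follows an idea of de Farias and Megiddo~\cite{FM}.

\section{Conclusions and Future Work}

We have determined the overdraft needed for near-optimal corroboration over a sequence of i.i.d.\ events, up to an additive term of optimal order. On any fixed swarm, one broadcast price per event matches a fully informed director at the expense of a bounded amount of extra overdraft. Over all swarms, that amount is doubly logarithmic in the accuracy. Our proof relies on the ordering of responses by a single price, and it concerns the largest queue length. Natural next steps are additive formulas for several coupled budgets, for average backlog and for correlated events, together with fast learning of the price table.

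\end{document}
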